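\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mb}{\mathbb}

\title{Analogical Inductive Logic Without the Sufficientness Postulate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huttegger derived a linear rule of analogical inference from generalized partial exchangeability and a version of Johnson's sufficientness postulate. We show that the sufficientness postulate can be dropped. For any finite number of types, it is enough that predictions depend on the table of past counts and satisfy a form of Reichenbach's convergence axiom. These conditions are strictly weaker than Huttegger's. They yield his analogy parameters, and they force his rule exactly, at every sample size, except in closed groups of types that pool their evidence. Examples show that none of these exceptions can be removed.
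\end{abstract}

\section{Introduction}

Carnap's inductive logic rests on two kinds of assumptions. A symmetry says that the order of observations is unimportant, and a sufficientness postulate says that the probability of an outcome does not depend on how past observations were divided among the other outcomes. The second assumption does most of the work. Exchangeability is compatible with any prior over chances, and it is sufficientness that singles out the Dirichlet priors and their linear rules of succession. Huttegger \cite{Huttegger2016,Huttegger2019} carried this approach over to analogical inference by modifying both assumptions, and one would expect them to divide the labor in the same way.

I shall show that they don't. When different types of trials have a lasting influence on each other, Huttegger's symmetry is strong enough to produce the Dirichlet priors without any sufficientness postulate, unless the types merely pool their evidence. I review his theorem in \S\ref{old} and related work in \S\ref{problem}. In \S\ref{reichenbach} I express lasting influence by a version of Reichenbach's axiom. The new results are stated and discussed in \S\ref{logic} and proved in \S\ref{proofs}.

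\section{Huttegger's Inductive Logic}\label{old}

Throughout, there are $m\ge3$ outcomes $1,\dots,m$, and $\Delta$ is the simplex of probability vectors over them. Consider first an infinite exchangeable sequence in which every finite string of outcomes has positive probability. \emph{Johnson's postulate} says that the predictive probability of each outcome $k$ is a function of $k$, the number of past occurrences of $k$, and the number of past trials. By the theorem of Johnson and Zabell \cite{Johnson1932,Zabell1982}, the postulate implies that the sequence is either i.i.d.\ or has a Dirichlet distribution as its de Finetti measure. The latter case is Carnap's basic system \cite{Carnap1980}.

In Huttegger's setting, which goes back to de Finetti \cite{Finetti1938}, the $N$th trial has an outcome $X_N$ and also a type $Y_N$ from a finite set $T$. Two background assumptions will always be in force. Every finite sequence of outcomes and types has positive probability. And, given the first $N$ trials and $Y_{N+1}$, the outcome $X_{N+1}$ is independent of $(Y_{N+2},Y_{N+3})$.

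\emph{Generalized partial exchangeability} makes two demands, both conditional on the past. If the next two types are $s,s$, then the outcome strings $i,j$ and $j,i$ are equally probable. If the next three types are $s,t,s$, then $i,k,j$ and $j,k,i$ are equally probable, provided that $k\ne i,j$.

Let $n_{kt}$ be the number of past trials with outcome $k$ and type $t$, and let $N_t=\sum_k n_{kt}$. Huttegger's \emph{sufficientness postulate} says that the predictive probability of $k$ in a trial of type $s$ depends on the past only through the numbers $n_{kt}$ and $N_t$, $t\in T$. His theorem is that, if trials within types are not independent, these assumptions make that probability equal to
\begin{equation}\label{linear}
\frac{\alpha_{ks}+\sum_t\beta_{st}n_{kt}}{\sum_j\alpha_{js}+\sum_t\beta_{st}N_t},
\qquad \alpha_{ks}>0,\quad \beta_{st}\ge0,\quad \beta_{ss}=1.
\end{equation}
The constant $\beta_{st}$ measures the analogical influence of type $t$ on type $s$.\footnote{Theorem 1 of \cite{Huttegger2016} is the case of two types, with $\beta=\beta_{12}$ and $\gamma=\beta_{21}$. The extension to finitely many types is in \cite{Huttegger2019}.}

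\section{The Problem of Sufficientness}\label{problem}

Sufficientness is a demanding assumption. It requires a large part of the evidence to be exactly irrelevant after every history, and since probabilities add up to one it already comes close to saying that predictions are linear in the counts. It is also the assumption that has traditionally been seen as standing in the way of analogy. Skyrms \cite{Skyrms1993} and Festa \cite{Festa1997} give it up and work with mixtures of Dirichlet priors. They obtain analogical effects, but their priors are chosen rather than derived.

In statistics, sufficientness postulates have been adapted to species sampling models \cite{Bacallado2017} and to measure-valued P\'olya urns \cite{Sariev2023}. These characterizations concern exchangeable observations or hierarchical models for them, and each retains a postulate of exact irrelevance. Fortini, Petrone and Sporysheva \cite{Fortini2018} study a different weakening of partial exchangeability, which accommodates a broad class of interacting urns. Closer to my argument is an idea of Costantini \cite{Costantini1979}. He derives Carnap's rule from a condition on the \emph{relevance quotient}, the factor by which observing one outcome changes the probability of another. The condition is that this factor be the same for all pairs of distinct outcomes. Below, a condition of this kind appears as an intermediate conclusion instead of an assumption.

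As far as I know, it has not been determined what generalized partial exchangeability implies when sufficientness is absent. To pose the question, I keep only the \emph{count postulate}: predictions depend on the past through the entire table $n=(n_{kt})$, which I call the \emph{state}. Thus
$$
\mb P[X_{N+1}=k\mid X_1,\dots,X_N,Y_1,\dots,Y_N,Y_{N+1}=s]=p^s_k(n)>0 .
$$
Every count may now bear on every prediction, in any way. The count postulate holds, for instance, for all partially exchangeable probabilities.

Write $e_{kt}$ for the table that records one observation of outcome $k$ and type $t$. Generalized partial exchangeability then amounts to the identities
\begin{align}
p^s_i(n)\,p^s_j(n+e_{is})&=p^s_j(n)\,p^s_i(n+e_{js}),\label{two}\\
p^s_i(n)\,p^t_k(n+e_{is})\,p^s_j(n+e_{is}+e_{kt})&=p^s_j(n)\,p^t_k(n+e_{js})\,p^s_i(n+e_{js}+e_{kt})\quad(k\ne i,j).\label{three}
\end{align}
Conversely, any positive probability vectors $p^s(n)$ satisfying these identities define a process of the required kind, since the types can be drawn independently and uniformly.

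\section{Extending Reichenbach's Axiom}\label{reichenbach}

Reichenbach's axiom asks that predictive probabilities approach the limiting relative frequencies whenever these exist. Huttegger observes that \eqref{linear} violates it: if several types keep occurring, predictions approach a weighted average of their frequencies. But something of the axiom survives when only one type keeps occurring.

By a \emph{run} of type $t$ I mean an infinite sequence of observations, all of type $t$, starting from some state. Say that $s$ \emph{follows} $t$ if $p^s$ converges to $\eta$ along every run of type $t$ whose relative frequencies converge to $\eta\in\Delta$. Say that $s$ \emph{ignores} $t$ if $p^s(n)$ does not depend on the counts of type $t$. The \emph{convergence postulate} is this:
\begin{quote}
Every type follows itself, and it either follows or ignores each of the other types.
\end{quote}
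The first clause is Reichenbach's axiom for a single type. The second says that an analogy, if there is one, is permanent, so that an unlimited amount of evidence about $t$ eventually outweighs a fixed amount of evidence about $s$. Following is a condition on limits alone. It involves no rate of convergence, no functional form, and no numerical strength of analogy.

The rule \eqref{linear} satisfies the count and convergence postulates, with $s$ following $t$ exactly if $\beta_{st}>0$. So both postulates are consequences of Huttegger's assumptions.

One more piece of notation is needed. By \eqref{two}, applying $p^s$ repeatedly from a state $n$ generates an exchangeable sequence. Let $\pi^s_n$ be its de Finetti measure on $\Delta$ \cite{Finetti1937}. Then
$$
p^s_k(n)=\int\eta_k\,d\pi^s_n(\eta),\qquad \pi^s_{n+e_{ks}}\propto\eta_k\,\pi^s_n ,
$$
where $\propto$ means equality up to a positive constant factor.

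\section{A New Derivation of the Analogical Rule}\label{logic}

Let $B=(\beta_{st})$ be a nonnegative matrix with ones on the diagonal. Call a type $s$ \emph{pooled} for $B$ if row $t$ is proportional to row $s$ whenever $\beta_{st}>0$. A pooled type belongs to a closed group of types that all use the same weighted sum of their counts, up to scale, and disregard everything else. A type that ignores all others is the simplest example.

\begin{theorem}\label{main}
Assume generalized partial exchangeability, the count postulate and the convergence postulate.
\begin{enumerate}
\item[(a)] There is a unique nonnegative matrix $B=(\beta_{st})$, with $\beta_{ss}=1$, such that for all $n,k,s,t$
\begin{equation}\label{tilt}
\pi^s_{n+e_{kt}}\propto\eta_k^{\beta_{st}}\,\pi^s_n\quad\text{on }\{\eta\in\Delta:\eta_k>0\}.
\end{equation}
Moreover, $\beta_{st}>0$ if and only if $s$ follows $t$.
\item[(b)] If $s$ is not pooled for $B$, then there are constants $\alpha_{ks}>0$ such that $p^s_k(n)$ is given by \eqref{linear} for all $k$ and all states $n$.
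\item[(c)] If $s$ is pooled for $B$, the same conclusion holds if and only if, from each starting state, the sequence generated by $p^s$ satisfies Johnson's postulate.
\end{enumerate}
\end{theorem}

Part (a) says that an observation of type $t$ is treated as $\beta_{st}$ observations of type $s$. Statisticians know this way of borrowing evidence as a power prior \cite{Ibrahim2000}; here it is derived from a symmetry. Part (b) is the main point. Part (c) shows what is left of sufficientness: only its classical one-type form is needed, and only for pooled types.

For two types, the rows of $B$ are $(1,\beta)$ and $(\gamma,1)$. If each type follows the other, both formulas of Huttegger's theorem hold without any sufficientness postulate, unless $\beta\gamma=1$. If the first type follows the second and the second ignores the first, the formula for the first type holds.

The restriction in (b) is exactly the right one, whatever the matrix.

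\begin{theorem}\label{sharp}
For every nonnegative matrix $B$ with ones on the diagonal, there is a rule that satisfies the assumptions of Theorem \ref{main}, has the matrix $B$, and is not of the form \eqref{linear} for any pooled type.
\end{theorem}

In particular, the assumptions of Theorem \ref{main} are strictly weaker than Huttegger's. Pooling can be excluded by an assumption about observations. Huttegger \cite{Huttegger2016} suggests that each type should be at least as relevant to itself as any other type is. The strict version of this idea is
\begin{equation}\label{self}
p^s_k(n+e_{ks})>p^s_k(n+e_{kt})\quad\text{for all $n$, $k$ and $t\ne s$}.
\end{equation}
It leads to a characterization in which sufficientness plays no role at all.

\begin{corollary}\label{cor}
Suppose that no type ignores all the others. Then generalized partial exchangeability, the count postulate, the convergence postulate and \eqref{self} hold if and only if the predictions for all types are given by \eqref{linear}, with $\beta_{st}<1$ for $s\ne t$.
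\end{corollary}

Neither symmetry nor convergence would do on its own. The partially exchangeable rule with prior density proportional to $1+\theta_1\eta_1$ for $(\theta,\eta)\in\Delta\times\Delta$ satisfies all assumptions of Theorem \ref{main} except the second clause of the convergence postulate, and its marginal priors are not Dirichlet. On the other hand, give each type any finite mixture of Dirichlet priors and update by \eqref{tilt}, with any $B$. The resulting rule satisfies all the assumptions except possibly \eqref{three}. Since \eqref{three} is vacuous for two outcomes, this also shows that $m\ge3$ is needed.

\section{Proofs}\label{proofs}

The plan is to read the symmetry as a reciprocity between relevance quotients, and to combine this with convergence to get \eqref{tilt}. By \eqref{tilt}, the quotients for two types are functions of two weighted sums of the counts. If these sums can be varied independently, reciprocity forces Costantini's condition, and that gives the linear rule.

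For a vector $y$, write $|y|=\sum_ky_k$ and $\eta^y=\prod_k\eta_k^{y_k}$. The unit vectors are $e_k$, the relative interior of $\Delta$ is $\Delta^\circ$, and states are ordered entry by entry.

\subsection*{Relevance Quotients}

For types $s\ne t$ put
$$
R^{st}_{ik}(n)=\frac{p^s_i(n+e_{kt})}{p^s_i(n)},\qquad K^{st}_{ik}(n)=\frac{R^{st}_{ik}(n)}{R^{ts}_{ki}(n)} .
$$

\begin{lemma}\label{recip}
Assume \eqref{two}. Then \eqref{three} holds if and only if, for all $s\ne t$ and $n$, the numbers $K^{st}_{ik}(n)$ with $i\ne k$ have a common value $c^{st}(n)$. In that case $c^{st}(n)$ depends on the counts of types $s$ and $t$ only through $N_s$ and $N_t$, and $K^{st}_{kk}(n)/c^{st}(n)$ depends on the counts of type $t$ only through $n_{kt}$.
\end{lemma}

\begin{proof}
For $s=t$, \eqref{three} follows from \eqref{two}. For $s\ne t$, divide \eqref{three} by \eqref{two} taken at the state $n+e_{kt}$. This shows that \eqref{three} is equivalent to $K^{st}_{ik}=K^{st}_{jk}$ for $k\ne i,j$. Since $K^{ts}_{ki}=1/K^{st}_{ik}$, the same condition with $s$ and $t$ interchanged says that $K^{st}_{ik}=K^{st}_{il}$ for $i\ne k,l$. As $m\ge3$, the two together say that all off-diagonal entries of $K^{st}$ agree.

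Now omit the superscripts. By \eqref{two} for type $t$, at the states $n$ and $n+e_{is}$,
$$
K_{ik}(n)\,K_{il}(n+e_{kt})=K_{il}(n)\,K_{ik}(n+e_{lt}).
$$
Taking $i\ne k,l$ gives $c(n+e_{kt})=c(n+e_{lt})$. So $c$ depends on the counts of type $t$ only through their total, and the same holds for $s$ because $c^{ts}=1/c^{st}$. Taking $i=k\ne l$ now shows that $K_{kk}/c$ is unchanged when $e_{lt}$ is added to the state.
\end{proof}

From here until the end of the proof of Theorem \ref{main}, its assumptions are in force. Call $R^{st}$ \emph{uniform} at $n$ if $R^{st}_{ik}(n)$ is the same for all $i\ne k$. By Lemma \ref{recip}, $R^{st}$ is uniform at $n$ if and only if $R^{ts}$ is. If $s$ ignores $t$, then $R^{st}$ is uniform. It is also uniform if $p^s$ has the form \eqref{linear}, and then its common value depends only on the totals $N_u$. The next lemma is a converse; the first half of its proof adapts Costantini's argument.

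\begin{lemma}\label{cost}
Suppose that $s\ne t$, that $s$ follows $t$, and that $R^{st}$ is uniform at all states $\ge n$. Then $\pi^s_n$ is a Dirichlet distribution, and there is a $\beta>0$ with $\pi^s_{n+e_{kt}}\propto\eta_k^\beta\pi^s_n$ for all $k$.
\end{lemma}

\begin{proof}
Let $p(x,y)$ be the value of $p^s$ after count vectors $x$ of type $s$ and $y$ of type $t$ are added to $n$. Fix $x$ and let $J(y)>0$ be the common value of the relevance quotients. Because probabilities add up to one, $p(x,y+e_i)=J(y)p(x,y)+(1-J(y))e_i$. Hence for $i\ne j$
$$
p(x,y+e_i+e_j)=J(y+e_i)J(y)\,p(x,y)+J(y+e_i)(1-J(y))\,e_i+(1-J(y+e_i))\,e_j ,
$$
and the right side must be symmetric in $i$ and $j$. A coordinate $k\ne i,j$ gives $J(y+e_i)=J(y+e_j)$, so we may write $J(y)=J_{|y|}$. Coordinate $i$ then gives $J_{r+1}(1-J_r)=1-J_{r+1}$.

If $J_0=1$, then all $J_r=1$ and $p(x,y)$ is constant in $y$, although $s$ follows $t$. So no $J_r$ equals $1$, and $1/(1-J_{r+1})=1+1/(1-J_r)$. Thus $J_r=(D+r)/(D+r+1)$ for some real $D$, and $D>0$ since every $J_r$ is positive. With $a(x)=Dp(x,0)$, induction on $|y|$ gives
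$$
p(x,y)=\frac{a(x)+y}{|a(x)|+|y|}.
$$
Substituting in \eqref{two}, we get for $i\ne j$
$$
(a_i(x)+y_i)(a_j(x+e_i)+y_j)(|a(x+e_j)|+|y|)=(a_j(x)+y_j)(a_i(x+e_j)+y_i)(|a(x+e_i)|+|y|).
$$
This is an identity of polynomials in $y$. Comparing linear factors yields $a_j(x+e_i)=a_j(x)$ and $|a(x+e_i)|=|a(x+e_j)|$. So $a_j$ is a function of $x_j$ alone, and $a_i(x_i+1)-a_i(x_i)=a_j(x_j+1)-a_j(x_j)$ for all $x_i,x_j$. Therefore $a(x)=a(0)+\lambda x$ for a constant $\lambda$. Positivity gives $\lambda\ge0$, and $\lambda\ne0$ because $s$ follows itself. For each $y$, then, $p(\cdot,y)$ is the rule of succession of the Dirichlet distribution with parameter $(a(0)+y)/\lambda$. Take $\beta=1/\lambda$.
\end{proof}

\subsection*{The Analogy Parameters}

I first record two consequences of convergence.\footnote{The connection between Reichenbach's axiom and full support is well known; see \cite{Paris2015}.}

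\begin{lemma}\label{conv}
(i) Suppose that $s$ follows $t$, fix a state, and let $p(y)$ be the value of $p^s$ after a count vector $y$ of type $t$ is added. Then $\max_{|y|=N}\|p(y)-y/N\|\to0$. (ii) Every $\pi^s_n$ has support $\Delta$.
\end{lemma}

\begin{proof}
If (i) fails, the error stays away from zero along a sequence of vectors $y$ with $|y|\to\infty$. After passing to a subsequence, the vectors are nondecreasing in each coordinate and $y/|y|$ converges to some $\eta$. Join consecutive vectors by increasing lattice paths that stay within bounded distance of the straight segments. This gives a run with limiting frequencies $\eta$ along which $p^s$ does not converge to $\eta$, a contradiction.

For (ii), take a run of type $s$ from $n$ with limiting frequencies $\eta\in\Delta^\circ$, and let $y$ count its first $N$ outcomes. Their probability $\int\zeta^yd\pi^s_n(\zeta)$ is a product of predictive probabilities, so $N^{-1}\log\int\zeta^yd\pi^s_n\to\sum_k\eta_k\log\eta_k$. This limit is at most the maximum of $\sum_k\eta_k\log\zeta_k$ over the support of $\pi^s_n$. By Gibbs' inequality $\eta$ belongs to the support, which is closed.
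\end{proof}

The next lemma is the central step. Notice the reversal: an assumption about the predictions for $s$ gives a conclusion about the prior for $t$.

\begin{lemma}\label{power}
Suppose that $s\ne t$ and that $s$ follows $t$. For each state $n$ there is a real $\beta$ such that $\pi^t_{n+e_{ks}}\propto\eta_k^\beta\pi^t_n$ on $\{\eta_k>0\}$ for all $k$.
\end{lemma}

\begin{proof}
Let $p(y)$ be the value of $p^s$ after $y$ is added to $n$ in type $t$. Put $\nu_0=\pi^t_n$ and $\nu_k=\pi^t_{n+e_{ks}}$ for $k\ge1$, and let $\psi_k(y)=\int\eta^yd\nu_k$ for $0\le k\le m$. Note that $\sum_j\psi_k(y+e_j)=\psi_k(y)$.

\emph{Step 1: a factorization.} When $y$ is replaced by $y+e_j$, the quantity $p_k(y)\psi_0(y)/\psi_k(y)$ is multiplied by $K^{st}_{kj}$. By Lemma \ref{recip}, this factor is a function of $|y|$ common to all $k$ and $j$, multiplied, if $j=k$, by a function of $y_k$. So there are positive sequences $a_0,\dots,a_m$ with
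\begin{equation}\label{factor}
a_k(y_k)\,\psi_k(y)=a_0(|y|)\,p_k(y)\,\psi_0(y)\qquad(1\le k\le m).
\end{equation}
Let $\nu_{k,N}$ give mass $\binom Ny\psi_k(y)$ to the point $y/N$, for each $y$ with $|y|=N$. By the law of large numbers, $\nu_{k,N}\to\nu_k$ weakly. With $g_{k,N}(\xi)=a_k(\lfloor N\xi\rfloor)/a_0(N)$, equation \eqref{factor} reads
\begin{equation}\label{measures}
g_{k,N}(\eta_k)\,\nu_{k,N}=p_k(N\eta)\,\nu_{0,N}.
\end{equation}
Let $I\subset(0,1)$ be a nonempty open interval bounded away from $0$. By Lemma \ref{conv}, the right side of \eqref{measures} gives $\{\eta_k\in I\}$ a mass that is at most one and, for large $N$, bounded away from zero. The same is true of $\nu_{k,N}$. Hence there is a constant $C_I$ such that, for $k\ge1$ and large $N$,
\begin{equation}\label{bounds}
\inf_I g_{k,N}\le C_I,\qquad \sup_I g_{k,N}\ge 1/C_I .
\end{equation}

\emph{Step 2: the sequences change slowly.} Put $d_k(b)=a_k(b+1)/a_k(b)-1$. I claim that $d_k(b)=O(1/b)$ for $k\ge1$. First, $1+d_k(b)$ is the value of $K^{st}_{kk}/c^{st}$ at $y=(b,\dots,b)$. All the predictive probabilities in this ratio tend to $1/m$ as $b\to\infty$, so $d_k(b)\to0$.

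Summing \eqref{factor} over $k$ gives $\sum_{k\ge1}a_k(y_k)\psi_k(y)=a_0(|y|)\psi_0(y)$. Add up this identity at the points $y+e_1,\dots,y+e_m$, subtract it at $y$, and divide by $a_0(|y|)\psi_0(y)$. The result is
\begin{equation}\label{difference}
\sum_{k\ge1}d_k(y_k)\,p_k(y)\,\frac{\psi_k(y+e_k)}{\psi_k(y)}=d_0(|y|).
\end{equation}
Let $y\in[L,2L]^m$, with $L$ a large integer. Both $s$ and $t$ follow $t$, so by Lemma \ref{conv} each of $p_k(y)$ and $\psi_k(y+e_k)/\psi_k(y)$ equals $(1+o(1))y_k/|y|$, uniformly as $L\to\infty$. Put $w_k(b)=b^2d_k(b)$, and let $W=W(L)$ be the maximum of $|w_k(b)|$ over $k\ge1$ and $L\le b\le2L$. Multiplying \eqref{difference} by $|y|^2$ gives, uniformly in $y$,
$$
\sum_{k\ge1}w_k(y_k)=w_0(|y|)+o(W).
$$
Comparing two vectors with the same total, we get for distinct outcomes $k,l$
$$
w_k(b+h)-w_k(b)=w_l(b'+h)-w_l(b')+o(W)
$$
whenever all arguments lie in $[L,2L]$. Using this twice with the same $b'$ shows that all second differences $w_k(b+h)-2w_k(b)+w_k(b-h)$ on $[L,2L]$ are $o(W)$, uniformly. It follows that $w_k$ is within $o(W)$ of its chord over $[L,2L]$.\footnote{This is the simplest case of Whitney's inequality \cite{Whitney1957}.} Indeed, let $b$ maximize the distance between $w_k$ and the chord, and let $h$ be the distance from $b$ to the nearer endpoint. The second difference at $b$ with step $h$ is then at least that maximal distance in absolute value.

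Suppose that $W/L\to\infty$ along some sequence of values of $L$. Pass to a subsequence along which the same $k$ attains the maximum $W$ and $w_k(\lfloor L\xi\rfloor)/W$ converges uniformly on $[1,2]$ to an affine function $\ell$. Then $\max|\ell|=1$. Since $\log(1+d_k(b))=(1+o(1))w_k(b)/b^2$, summation gives
$$
\frac LW\,\log\frac{a_k(\lfloor L\xi\rfloor)}{a_k(L)}\longrightarrow\int_1^\xi\frac{\ell(\tau)}{\tau^2}\,d\tau
$$
uniformly on $[1,2]$. The limit is continuous and not constant. So there are open intervals $I,I'\subset(1/3,2/3)$ with $\inf_{I'}g_{k,3L}/\sup_Ig_{k,3L}\to\infty$, which contradicts \eqref{bounds}. Thus $W=O(L)$, and the claim follows.

\emph{Step 3: passing to the limit.} By Step 2, $|\log g_{k,N}(\xi)-\log g_{k,N}(\xi')|\le C|\log(\xi/\xi')|+o(1)$ uniformly on compact subsets of $(0,1]$. Together with \eqref{bounds} and the Arzel\`a--Ascoli theorem, this shows that every subsequence of $(g_{k,N})_N$ has a further subsequence converging locally uniformly on $(0,1]$ to a positive continuous function $g_k$. Integrate \eqref{measures} against continuous functions that vanish near $\{\eta_k=0\}$, and use Lemma \ref{conv}(i). This gives
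\begin{equation}\label{limit}
g_k(\eta_k)\,\nu_k=\eta_k\,\nu_0\quad\text{on }\{\eta_k>0\}.
\end{equation}
As $\nu_k$ has full support, \eqref{limit} determines $g_k$. So the whole sequence converges, and
$$
\frac{a_k(\lfloor N\xi\rfloor)}{a_k(N)}\longrightarrow\frac{g_k(\xi)}{g_k(1)}
$$
locally uniformly. As usual in the theory of regular variation, such a limit is multiplicative in $\xi$. Being positive and continuous, it is a power $\xi^{\rho_k}$. Since $a_k(N)/a_l(N)\to g_k(1)/g_l(1)\in(0,\infty)$, the exponents $\rho_k$ have a common value $\rho$. Now \eqref{limit} is the assertion, with $\beta=1-\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
For all $s,t,n$ there is a real exponent $\beta_{st}(n)$ for which \eqref{tilt} holds at $n$ for all $k$. If $s=t$, it is $1$. If $s$ ignores $t$, it is $0$. If $t\ne s$ follows $s$, it is given by Lemma \ref{power} with the types interchanged. In the remaining case $s$ follows $t$ and $t$ ignores $s$. Then $R^{ts}$, and hence $R^{st}$, is uniform everywhere, and Lemma \ref{cost} applies. The exponent is unique by full support.

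Given an outcome $l$ and a type $u$, choose $k\ne l$ and add $e_{kt}$ and $e_{lu}$ to $n$ in either order. By full support and continuity,
$$
\eta_k^{\beta_{st}(n)}\eta_l^{\beta_{su}(n+e_{kt})}\propto\eta_l^{\beta_{su}(n)}\eta_k^{\beta_{st}(n+e_{lu})}\quad\text{on }\Delta^\circ .
$$
Hence $\beta_{st}(n+e_{lu})=\beta_{st}(n)$. So the exponent is a constant $\beta_{st}$.

It remains to show that $\beta_{st}>0$ if $s$ follows $t\ne s$. Let $n$ have positive entries, so that $\pi^s_n$ is concentrated on $\Delta^\circ$, and let $H(\eta)=\prod_k\eta_k$. After $r$ further observations of each outcome in type $t$, the probability that $m$ trials of type $s$ yield $1,\dots,m$ in this order is
$$
\int H^{r\beta_{st}+1}d\pi^s_n\Big/\int H^{r\beta_{st}}d\pi^s_n .
$$
Because $s$ follows $t$, this tends to $m^{-m}=\max H$ as $r\to\infty$. If $\beta_{st}\le0$, the weight $H^{r\beta_{st}}$ is a nonincreasing function of $H$, so the ratio is at most $\int H\,d\pi^s_n<m^{-m}$. This is a contradiction.
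\end{proof}

\subsection*{The Linear Rule}

Fix a nonempty set $S$ of outcomes. Let $v$ range over the tables of nonnegative integers with $v_{ku}=0$ for $k\notin S$, and put $z^s(v)=(\sum_u\beta_{su}v_{ku})_{k\in S}$. A \emph{moment function} is a function $z\mapsto\int\eta^zd\mu$ on $[0,\infty)^S$, where $\mu$ is a nonzero finite measure on $(0,1]^S$. Call a function of $v$ \emph{$s$-admissible} if it is a quotient of two moment functions evaluated at $z^s(v)$.

A product of moment functions is a moment function, so products and quotients of $s$-admissible functions are $s$-admissible. If $n_{ks}\ge1$ for all $k\in S$, then the measures $\pi^s_{n+v}$ are concentrated on $\{\eta:\eta_k>0\text{ for all }k\in S\}$, and \eqref{tilt} gives $\pi^s_{n+v}\propto\eta^{z^s(v)}\pi^s_n$. In this case $v\mapsto p^s_i(n+v)$ is $s$-admissible for every outcome $i$, and hence so is $v\mapsto R^{st}_{ik}(n+v)$.

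\begin{lemma}\label{sep}
If rows $s$ and $t$ of $B$ are not proportional, every function that is both $s$-admissible and $t$-admissible is constant.
\end{lemma}

\begin{proof}
Write the function as $M_1(z^s)/M_2(z^s)=M_3(z^t)/M_4(z^t)$, so that $M_1(z^s)M_4(z^t)=M_2(z^s)M_3(z^t)$. Each side of the last equation has the form $\iint\eta^{z^s}\zeta^{z^t}d\mu(\eta)\,d\mu'(\zeta)$. The substitution $\omega_{ku}=\eta_k^{\beta_{su}}\zeta_k^{\beta_{tu}}$ turns it into the moment of order $v$ of a finite measure on $(0,1]^{S\times T}$. Measures on a cube are determined by their moments. So the two measures coincide, and the equation holds for all real $v\ge0$ supported on $S$.

The linear map $v\mapsto(z^s,z^t)$ is onto $\mb R^S\times\mb R^S$ and therefore open. Thus $z^s$ can be varied in an open set while $z^t$ stays fixed, and $M_1/M_2$ is constant on that open set. It is real analytic on $(0,\infty)^S$ and continuous on $[0,\infty)^S$, so it is constant everywhere.
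\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b) and (c)]
By \eqref{tilt}, $p^s$ has the form \eqref{linear} if and only if every $\pi^s_n$ is a Dirichlet distribution. This proves (c), by the theorem of Johnson and Zabell, because full support excludes the i.i.d.\ case.

For (b), choose $t$ with $\beta_{st}>0$ whose row is not proportional to row $s$. If $t$ ignores $s$, then $R^{st}$ is uniform everywhere and Lemma \ref{cost} finishes the proof. So assume that $s$ and $t$ follow each other. The situation is now symmetric in $s$ and $t$, and I prove the assertion for both.

\emph{The interior of the simplex.} Let $S$ contain all outcomes and let $n^*$ be the state all of whose entries are $1$. For $i\ne k$ and $j\ne l$, Lemma \ref{recip} gives
$$
\frac{R^{st}_{ik}(n^*+v)}{R^{st}_{jl}(n^*+v)}=\frac{R^{ts}_{ki}(n^*+v)}{R^{ts}_{lj}(n^*+v)} .
$$
By Lemma \ref{sep} this ratio is constant in $v$. Along a run of type $s$ with equal limiting frequencies the left side tends to $1$, so the constant is $1$. Hence $R^{st}$ is uniform at all states $\ge n^*$, and $\pi^s_{n^*}$ is Dirichlet by Lemma \ref{cost}.

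By \eqref{tilt}, the restriction of $\pi^s_0$ to $\Delta^\circ$ has a density proportional to $\prod_k\eta_k^{\alpha_{ks}-1}$ for some real $\alpha_{ks}$. These are positive because the measure is finite. Let $\bar p^s$ be the rule \eqref{linear} with these constants. By \eqref{tilt} again, every $\pi^s_n$, conditioned on $\Delta^\circ$, is a Dirichlet distribution with mean $\bar p^s(n)$. Define $\bar p^t$ in the same way, and let bars also mark the quantities computed from $\bar p^s$ and $\bar p^t$.

\emph{The boundary.} It remains to show that no $\pi^s_n$ or $\pi^t_n$ has mass on the boundary. For a nonempty proper set $S$ of outcomes, let $F_S$ be the set of $\eta\in\Delta$ whose positive coordinates are exactly those in $S$. Suppose that some $F_S$ has positive mass under one of these measures, and choose $S$ maximal with this property, over all states and both types. By symmetry we may assume that $\pi^t_{n^0}(F_S)>0$ for some state $n^0$. By \eqref{tilt}, this mass stays positive when observations with outcomes in $S$ are added. So we may also assume that $n^0_{ks},n^0_{kt}\ge1$ for $k\in S$. By maximality, $\pi^s_n$ and $\pi^t_n$ are concentrated on $F_S\cup\Delta^\circ$ for all $n\ge n^0$.

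Fix $j\notin S$. At states $n\ge n^0+e_{js}$ the measure $\pi^s_n$ is concentrated on $\Delta^\circ$, so $p^s=\bar p^s$ there. Thus $R^{st}$, and with it $R^{ts}$, is uniform at these states. By Lemma \ref{cost}, $\pi^t_n$ is Dirichlet at each of them. We conclude that
\begin{equation}\label{good}
p^s(n)=\bar p^s(n)\quad\text{and}\quad p^t(n)=\bar p^t(n)\qquad\text{for all }n\ge n^0+e_{js}.
\end{equation}

Now let $n=n^0+\sum_{k\in S}e_{ks}+v$, with $v$ supported on $S$, and let $k\in S$. The state $n'=n-e_{ks}+e_{js}$ is $\ge n^0+e_{js}$ and has the same totals as $n$. By Lemma \ref{recip} and \eqref{good},
$$
c^{st}(n)=c^{st}(n')=\bar c^{st}(n')=\bar c^{st}(n).
$$
So $K^{st}_{jk}(n)=\bar K^{st}_{jk}(n)$. Since $p^t_k(n+e_{js})=\bar p^t_k(n+e_{js})$ by \eqref{good}, this says that
$$
\frac{p^t_k(n)}{\bar p^t_k(n)}=\frac{\bar R^{st}_{jk}(n)}{R^{st}_{jk}(n)} .
$$
The barred rules come from Dirichlet measures that also satisfy \eqref{tilt}. So the left side is a $t$-admissible and the right side an $s$-admissible function of $v$, and by Lemma \ref{sep} both are constant. Along a run of type $t$ that cycles through $S$, both $p^t_k$ and $\bar p^t_k$ tend to $1/|S|$. Hence $p^t_k(n)=\bar p^t_k(n)$ for all $k\in S$. But with $\varepsilon=\pi^t_n(F_S)>0$ we have
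$$
\sum_{k\in S}p^t_k(n)=\varepsilon+(1-\varepsilon)\sum_{k\in S}\bar p^t_k(n)>\sum_{k\in S}\bar p^t_k(n).
$$
This contradiction completes the proof.
\end{proof}

\subsection*{Pooling and Self-Analogy}

\begin{proof}[Proof of Theorem \ref{sharp}]
For types that are not pooled, use \eqref{linear} with all $\alpha_{ks}=1$. If $u$ is pooled, let $C=\{t:\beta_{ut}>0\}$. The rows indexed by $C$ are proportional and have support $C$. So every type in $C$ is pooled and determines the same set $C$, and there are weights $\lambda_t>0$ with $\beta_{st}=\lambda_t/\lambda_s$ for $s,t\in C$. For each such group put $\zeta_k(n)=1+\sum_{t\in C}\lambda_tn_{kt}$ and $\Phi(n)=\zeta_1(n)+\zeta_2(n)$, and define
$$
p^s_k(n)=\frac{\zeta_k(n)}{|\zeta(n)|+\lambda_s}\cdot\frac{\Phi(n+e_{ks})}{\Phi(n)}\qquad(s\in C).
$$
This is the mean of $\eta_k$ under the density proportional to
$$
(\eta_1+\eta_2)\prod_j\eta_j^{\zeta_j(n)/\lambda_s-1},
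$$
a mixture of two Dirichlet densities of the kind used by Skyrms \cite{Skyrms1993}. Adding $e_{kt}$ to $n$ multiplies this expression by $\eta_k^{\beta_{st}}$. So \eqref{two} and \eqref{tilt} hold, and the density is that of $\pi^s_n$. It is not Dirichlet, because $m\ge3$. Since $p^s_k=\zeta_k/|\zeta|+O(1/|\zeta|)$, type $s$ follows the types in $C$, and it ignores all others.

It remains to check \eqref{three}, for which I use Lemma \ref{recip}. For distinct $s,t\in C$ and $i\ne k$, the factors involving $\Phi$ cancel, and
$$
K^{st}_{ik}(n)=\frac{|\zeta(n)|+\lambda_s}{|\zeta(n)|+\lambda_t},
$$
which does not depend on $i$ or $k$. If two types do not lie in the same group, each of them either obeys \eqref{linear} or ignores the other. Then $R^{st}$ and $R^{ts}$ are both uniform, and again the off-diagonal entries of $K^{st}$ agree.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
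Assume the four conditions. At a state $n$ with positive entries, \eqref{tilt} gives
$$
p^s_k(n+e_{kt})=\int\eta_k^{\beta_{st}+1}d\pi^s_n\Big/\int\eta_k^{\beta_{st}}d\pi^s_n .
$$
This ratio is nondecreasing in the exponent, so \eqref{self} implies that $\beta_{st}<1$ for $t\ne s$. If two distinct rows $s,t$ were proportional, we would have $\beta_{st}\beta_{ts}=1$. Since every type follows some other type, no type is pooled, and Theorem \ref{main}(b) applies.

Conversely, the rule \eqref{linear} satisfies \eqref{two} and the count and convergence postulates. Its relevance quotients are uniform, so \eqref{three} holds by Lemma \ref{recip}. Finally, \eqref{self} holds because $(a+\beta)/(D+\beta)$ is strictly increasing in $\beta\ge0$ when $0<a<D$.
\end{proof}

\section{Conclusion}

In the inductive logic of Johnson and Carnap, an agent who accepts exchangeability and Reichenbach's axiom still has a wide choice of priors. An agent who reasons by permanent analogy and accepts generalized partial exchangeability has much less freedom. If her predictions depend on counts and her types do not simply pool their evidence, she is committed to Huttegger's rule from the first trial on. For her, sufficientness is a consequence of her other inductive assumptions.

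Some questions remain. The argument uses arbitrarily long runs, so it does not apply when the number of trials is bounded in advance. I have not classified the nonlinear rules that are possible within a pooled group. Nor do I know a representation of all rules that satisfy generalized partial exchangeability and the count postulate alone. Such a representation would have to include de Finetti's partially exchangeable rules, the linear rules, and the examples of Theorem \ref{sharp}.

\end{document}
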